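# A nonmonotone trust-region method of conic model: convergence under matrix conditions in place of growth bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu, Zhang and Zhang proved that their nonmonotone conic trust-region method has stationary limit points along one subsequence, provided that the model matrices $B_k$ and their inverses are bounded. We keep positive definiteness, exact subproblem solutions, and the bounds on the inverses and on the horizontal vectors, but we impose no growth bound on $\|B_k\|$. For functions that are bounded below and have a Lipschitz gradient, the whole gradient sequence tends to zero under a persistent excitation condition on the inverse matrices. A weaker series condition gives $\liminf\|g_k\|=0$. Suppose that the two ratio thresholds of the method coincide, or that $B_{k+1}\preceq CB_k$. Then the first condition is necessary and sufficient for a prescribed matrix sequence, and so is the second after one variable is added.

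*Keywords:* Unconstrained optimization; Trust-region method; Conic model; Nonmonotone technique; Unbounded model matrices

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

Conic models are due to Davidon [4], and Di and Sun [7] used them in a trust-region method. The subproblem considered here is

$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TB_ks}{(1-\alpha_k^Ts)^2}\quad\text{s.t.}\quad 1-\alpha_k^Ts>0,\quad \|s\|\le\Delta_k, \tag{1.2}$$

where $\alpha_k$ is the horizontal vector. Qu, Zhang and Zhang [15] combined (1.2) with the nonmonotone test of Grippo, Lampariello and Lucidi [10]. Their main result [15, Theorem 3.4] states that the limit points of a subsequence $\{x_{l(k)-1}\}$ are stationary. It assumes that $f\in C^2$ and that $x_k$, $\alpha_k$, $B_k$ and $B_k^{-1}$ are bounded. Under these bounds, the argument of [10] extends the conclusion to the whole sequence. See [5] for nonmonotone trust regions with quadratic models, and [14] for convergence of nonmonotone iterates under the Kurdyka–Łojasiewicz property.

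For unbounded matrices, the standard hypothesis goes back to Powell [13]:

$$\sum_k\Big(1+\max_{j\le k}\|B_j\|\Big)^{-1}=\infty. \tag{1.3}$$

It gives $\liminf\|g_k\|=0$ for broad classes of monotone methods [9,16]. Diouane, Habiboullah and Orban [8] obtained the sharp complexity $O(\varepsilon^{-2/(1-p)})$ when $\|B_k\|=O(k^p)$ with $p<1$. These results need no definiteness, but they use only the norms of the matrices. They do not distinguish a model that is always too stiff in the same direction from one whose stiff directions change.

We keep the bound on $B_k^{-1}$ from [15] and ask which sequences of matrices give convergence. The answer is simplest when the thresholds $c_0$ and $c_2$ of the method are equal.

1. We have $g_k\to0$ if $\sum_k\|B_k^{-1}\|=\infty$ and there are $S,\gamma>0$ such that, for every interval $J$ of indices,
$$\sum_{k\in J}\|B_k^{-1}\|\ge S\quad\Longrightarrow\quad\sum_{k\in J}B_k^{-1}\succeq\gamma I. \tag{1.4}$$
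For every sequence that violates this condition, $g_k\not\to0$ on some bounded function with Lipschitz gradient (Theorems 3.6 and 4.1).
2. We have $\liminf\|g_k\|=0$ if a series determined by the matrices diverges. This condition is implied by (1.3) and is strictly weaker. If the series converges, the conclusion fails on a problem with one more variable and the same series (Theorems 3.8 and 4.2).

Both conditions allow $\|B_k\|$ to grow arbitrarily fast. When $c_0<c_2$, the sufficiency statements hold with $(B_k+B_{k+1})^{-1}$ in place of the matrix $B_k^{-1}$, the norms $\|B_k^{-1}\|$ being unchanged. Thus Theorem 3.6 contains [15, Theorem 3.4] for all parameter values.

Condition (1.4) is a version of persistent excitation from adaptive control [1,11], with time measured by $\sum\|B_k^{-1}\|$. Its closest relative in optimization is the uniform linear independence of search directions [12]. The series comes from a Hardy inequality, and the idea of constructing a Hardy weight from a Green function is taken from the scalar theory [6]. To our knowledge, the two criteria and their converses are new for trust-region methods, even in the monotone quadratic case.

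Section 2 recalls the algorithm. Section 3 proves the convergence results. Section 4 proves the converses and gives examples.

## 2. The algorithm

The reference value is

$$F_k=f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j}. \tag{2.1}$$

For a trial step $s$, define

$$\operatorname{pred}_k(s)=-\varphi_k(s),\qquad r_k(s)=\frac{F_k-f(x_k+s)}{\operatorname{pred}_k(s)}. \tag{2.2}$$

The following is the method of [15] with stopping tolerance zero.

**Algorithm NCTR.**

*Step 0:* Fix $0<c_3<1<c_1$, $0<c_0\le c_2<1$, $\Delta_0\ge\Delta_{\min}>0$ and an integer $M\ge0$. Take $x_0$, $B_0$, $\alpha_0$. Put $k=0$, $m(0)=0$, $M_0=M$.

*Step 1:* Stop if $g_k=0$.

*Step 2:* Compute a solution $s_k$ of (1.2).

*Step 3:* For $k\ge1$, put $m(k)=\min\{m(k-1)+1,2M,M_k\}$. If $r_k(s_k)\le c_0$, replace $\Delta_k$ by $c_3\|s_k\|$, increase $M_k$ by one, and return to Step 2. Otherwise put $x_{k+1}=x_k+s_k$, $M_{k+1}=M_k$ and

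$$\Delta_{k+1}=\begin{cases}\max\{c_1\Delta_k,\Delta_{\min}\}&\text{if } r_k(s_k)\ge c_2,\\ \Delta_k&\text{otherwise.}\end{cases}$$

*Step 4:* Choose $B_{k+1}$ and $\alpha_{k+1}$, increase $k$ by one, and return to Step 1.

**Remarks.** (i) The loop formed by Steps 2 and 3 is the inner cycle. From now on, $s_k$, $\Delta_k$ and $F_k$ denote the values at its end, and $\operatorname{pred}_k=\operatorname{pred}_k(s_k)$.

(ii) The sequence $\{F_k\}$ is nonincreasing, because $f_{k+1}\le F_k$ and $m(k+1)\le m(k)+1$.

(iii) No update formula is prescribed. In Section 3, $B_k$ and $\alpha_k$ may depend on the run in any way.

## 3. Convergence analysis

We consider runs that do not stop at Step 1.

**Assumption 3.1.** (i) The gradient is Lipschitz with constant $L>0$ on a convex set containing all iterates and trial points, and $f_k\ge f_{\rm low}$ for all $k$.

(ii) Each $B_k$ is symmetric positive definite. There is $A>0$ with $\|B_k^{-1}\|\le A$ and $\|\alpha_k\|\le A$ for all $k$.

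(iii) Every radius $\Delta$ used at iteration $k$ satisfies $\|\alpha_k\|\Delta<1$, and (1.2) is solved exactly.

Put

$$H_k=B_k^{-1},\qquad h_k=\|H_k\|,\qquad \nu_k=g_k^TH_kg_k.$$

For an interval $J$ of indices, write $h(J)=\sum_{k\in J}h_k$.

**Theorem 3.1.** *Under Assumption 3.1, a solution $s$ of (1.2) with radius $\Delta$ satisfies $g_k^Ts<0$ and*

$$\frac{\|s\|^2}{8h_k}\le\operatorname{pred}_k(s)\le\frac{\nu_k}2,\qquad \operatorname{pred}_k(s)\ge\min\Big\{\frac{\nu_k}2,\ \frac{\Delta\sqrt{\nu_k}}{4\sqrt A}\Big\}. \tag{3.1}$$

**Proof.** Let $w=s/(1-\alpha_k^Ts)$, so that $s=w/(1+\alpha_k^Tw)$. In this variable the model is $g_k^Tw+\frac12w^TB_kw$, whose unconstrained minimum is $-\nu_k/2$. This gives the upper bound.

Every $w$ with $\|w\|\le\Delta/2$ corresponds to a feasible step. Since $\|H_kg_k\|\le\sqrt{A\nu_k}$, we may take $w=-\theta H_kg_k$ with $\theta=\min\{1,\Delta/(2\sqrt{A\nu_k})\}$. The model then decreases by at least $\theta\nu_k/2$, which is the last bound in (3.1).

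Now let $w$ correspond to the solution. The segment $[0,s]$ is feasible and is mapped onto $[0,w]$. Optimality gives $-g_k^Tw\ge w^TB_kw>0$. Hence $g_k^Ts<0$ and $\operatorname{pred}_k(s)\ge\|w\|^2/(2h_k)$. Finally, $\|s\|\le2\|w\|$. □

**Lemma 3.2.** *Under Assumption 3.1, there is $\delta_1>0$, depending only on $A$, $L$ and $c_2$, such that every trial step with $r_k(s)\le c_2$ satisfies*

$$\|s\|\ge\delta_1\min\{1,\sqrt{\nu_k}\}.$$

**Proof.** With $w$ as above, $-g_k^Ts=(1-\alpha_k^Ts)(-g_k^Tw)$ and $-g_k^Tw\ge\operatorname{pred}_k(s)$. The reference value is at least $f_k$, so

$$c_2\operatorname{pred}_k(s)\ge f_k-f(x_k+s)\ge(1-A\|s\|)\operatorname{pred}_k(s)-\tfrac L2\|s\|^2.$$

Thus either $\|s\|\ge(1-c_2)/(2A)$, or $(1-c_2)\operatorname{pred}_k(s)\le L\|s\|^2$. In the second case, (3.1) and $\Delta\ge\|s\|$ give

$$\|s\|\ge\sqrt{\nu_k}\,\min\Big\{\sqrt{\frac{1-c_2}{2L}},\ \frac{1-c_2}{4L\sqrt A}\Big\}.\qquad\square$$

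Put $\delta_2=\min\{\Delta_{\min},c_3\delta_1\}$. Call an index $k$ *regular* if $\Delta_k\ge\delta_2\min\{1,\sqrt{\nu_k}\}$.

**Theorem 3.3.** *Under Assumption 3.1, every inner cycle is finite, and at least one of any two consecutive indices is regular. If $c_0=c_2$, every index is regular.*

**Proof.** A rejection multiplies the radius by at most $c_3$, while Lemma 3.2 bounds the rejected steps at iteration $k$ away from zero. So the cycle is finite.

By the same lemma, $k$ is regular if a rejection occurs at iteration $k$. Hence $k$ is also regular whenever that iteration starts with a radius of at least $\Delta_{\min}$.

If $k$ is not regular, Lemma 3.2 gives $r_k(s_k)>c_2$. Iteration $k+1$ then starts with a radius of at least $\Delta_{\min}$. If $c_0=c_2$, every iteration starts with such a radius. □

The next lemma is a quantitative form of the argument in [10]. Estimates with a constant exponential in the memory also appear in [2].

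**Lemma 3.4.** *Under Assumption 3.1, with $\omega=c_0/(c_0+4LA)$,*

$$\sum_{k}\operatorname{pred}_k\le\frac{(2M+1)(f_0-f_{\rm low})}{c_0\,\omega^{2M}}. \tag{3.2}$$

**Proof.** Theorem 3.1 and the acceptance test give

$$f_{k+1}\le f_k+4LA\operatorname{pred}_k,\qquad f_{k+1}\le F_k-c_0\operatorname{pred}_k.$$

Their combination with weights $\omega$ and $1-\omega$ is $f_{k+1}\le\omega f_k+(1-\omega)F_k$. Since $\{F_k\}$ is nonincreasing,

$$F_k-f_{k+j+1}\ge\omega(F_k-f_{k+j})\qquad(j\ge1).$$

Therefore $F_k-f_{k+j}\ge c_0\omega^{2M}\operatorname{pred}_k$ for $1\le j\le2M+1$. It follows that $F_k-F_{k+2M+1}\ge c_0\omega^{2M}\operatorname{pred}_k$. Summing over $k$ proves (3.2). □

Define

$$W_k=\begin{cases}H_k&\text{if }c_0=c_2,\\ (B_k+B_{k+1})^{-1}&\text{if }c_0<c_2.\end{cases} \tag{3.3}$$

In both cases $0\prec W_k\preceq H_k\preceq h_kI$. The *energy* of a sequence $u=\{u_k\}$ in $\mathbb R^n$ is

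$$E(u)=\sum_{k\ge0}\Big(u_k^TW_ku_k+\frac{\|u_{k+1}-u_k\|^2}{h_k}\Big), \tag{3.4}$$

and $E_J(u)$ denotes the part of this sum with $k\in J$. For $J=[k,l)$, the Cauchy–Schwarz inequality gives

$$\|u_l-u_k\|^2\le h(J)\,E_J(u). \tag{3.5}$$

**Theorem 3.5.** *Under Assumption 3.1, the gradient sequence satisfies $E(g)\le C_*$, where $C_*$ depends only on $A$, $L$, $f_0-f_{\rm low}$ and the parameters of the algorithm.*

**Proof.** By (3.1), $\|g_{k+1}-g_k\|^2/h_k\le8L^2\operatorname{pred}_k$.

For regular $k$, (3.1) also gives $\operatorname{pred}_k\ge\delta_3\min\{\nu_k,\sqrt{\nu_k}\}$, where $\delta_3=\min\{1/2,\delta_2/(4\sqrt A)\}$. Let $\Pi$ be the right side of (3.2). As $\operatorname{pred}_k\le\Pi$, we obtain

$$g_k^TW_kg_k\le\nu_k\le\delta_3^{-1}(1+\Pi/\delta_3)\operatorname{pred}_k.$$

If $k$ is not regular, then $c_0<c_2$, the index $k+1$ is regular, and $W_k\preceq H_{k+1}$. Hence

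$$g_k^TW_kg_k\le2\nu_{k+1}+2A\|g_{k+1}-g_k\|^2.$$

Sum these inequalities and use (3.2). □

The following hypothesis replaces the bound on $B_k$.

**Assumption 3.2.** We have $\sum_kh_k=\infty$. There are $S,\gamma>0$ such that $\sum_{k\in J}W_k\succeq\gamma I$ for every finite interval $J$ with $h(J)\ge S$.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, $\lim_{k\to\infty}\|g_k\|=0$. In particular, every limit point of $\{x_k\}$ is stationary.*

**Proof.** Given $k$, let $J$ be the shortest interval that starts at $k$ and has $h(J)\ge S$. Then $h(J)\le S+A$. For any sequence $u$, (3.5) gives

$$\gamma\|u_k\|^2\le\sum_{j\in J}u_k^TW_ju_k\le2\sum_{j\in J}\big(u_j^TW_ju_j+h_j\|u_j-u_k\|^2\big)\le2\big(1+(S+A)^2\big)E_J(u). \tag{3.6}$$

Take $u=g$. By Theorem 3.5, $E_J(g)$ is bounded by a tail of a convergent series, so it tends to zero as $k\to\infty$. □

The hypotheses of [15, Theorem 3.4], where the $B_k$ are also positive definite, imply both assumptions. By (3.1), trial steps have length at most $2A\|g_k\|$. So bounded iterates give bounded trial points, and $f\in C^2$ gives Assumption 3.1(i). If also $\|B_k\|\le A$, then $h_k\ge1/A$ and $W_k\succeq I/(2A)$, which gives Assumption 3.2.

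We turn to the weaker conclusion $\liminf\|g_k\|=0$. Define

$$\mu_k=\inf\{E(u):\ \|u_k\|=1\}>0. \tag{3.7}$$

These numbers depend on the matrices alone. The next proof also expresses them through two Riccati recursions.

**Lemma 3.7.** *Under Assumption 3.1(ii), every sequence $u$ satisfies*

$$\sum_kh_k\mu_k^2\|u_k\|^2\le(4+A)^2E(u). \tag{3.8}$$

**Proof.** Fix $N$, put $d_k=u_{k+1}-u_k$, and let

$$E^N(u)=\sum_{k\le N}u_k^TW_ku_k+\sum_{k<N}\|d_k\|^2/h_k.$$

Define $P_0=W_0$, $Q_N=0$ and

$$P_{k+1}=W_{k+1}+P_k(I+h_kP_k)^{-1},\qquad Q_k=R_k(I+h_kR_k)^{-1},\quad R_k=W_{k+1}+Q_{k+1}.$$

If $0\le p\le1+h$, then $p/(1+hp)\le1$. So $\|P_k\|\le1+h_k$ by induction, and $\|I+h_kP_k\|\le(1+A)^2$.

For $P\succeq0$, $h>0$ and $z=(I+hP)a-b$, completing the square gives

$$a^TPa+\frac{\|b-a\|^2}h=b^TP(I+hP)^{-1}b+\frac{z^T(I+hP)^{-1}z}h. \tag{3.9}$$

Apply (3.9) with $(P,a,b)=(P_k,u_k,u_{k+1})$ and sum over $k<N$. Then do the same with $(P,a,b)=(R_k,u_{k+1},u_k)$, for which $z=(I+h_kR_k)(d_k+h_kQ_ku_k)$. The two sums give

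$$\sum_{k<N}\frac{\|h_kP_ku_k-d_k\|^2}{h_k}\le(1+A)^2E^N(u),\qquad\sum_{k<N}\frac{\|h_kQ_ku_k+d_k\|^2}{h_k}\le E^N(u).$$

By the triangle inequality,

$$\sum_{k<N}h_k\|(P_k+Q_k)u_k\|^2\le(4+A)^2E^N(u). \tag{3.10}$$

Next use the first form of (3.9) to the left of $k$ and the second form to its right. With $u_k=v$ fixed, all remainders can be made zero, so the minimum of $E^N$ is $v^T(P_k+Q_k)v$. Hence $\mu_k^N:=\lambda_{\min}(P_k+Q_k)$ is the minimum of $E^N$ subject to $\|u_k\|=1$.

The numbers $\mu_k^N$ increase with $N$ and do not exceed $\mu_k$. By (3.5), the corresponding minimizers are bounded at each index. A pointwise convergent subsequence and Fatou's lemma show that $\mu_k^N\to\mu_k$. Now (3.8) follows from (3.10) by monotone convergence. □

**Theorem 3.8.** *Under Assumption 3.1,*

$$\sum_kh_k\mu_k^2\|g_k\|^2\le(4+A)^2C_*. \tag{3.11}$$

*Consequently $\liminf\|g_k\|=0$ whenever*

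$$\sum_kh_k\mu_k^2=\infty. \tag{3.12}$$

*If Assumption 3.2 holds, then $\sum_kh_k\|g_k\|^2<\infty$. If in addition $\lambda_{\min}(B_k)$ is bounded above, then only $O(\varepsilon^{-2})$ indices in the whole run have $\|g_k\|\ge\varepsilon$.*

**Proof.** Theorem 3.5 and Lemma 3.7 give (3.11). Under Assumption 3.2, (3.6) gives $\mu_k\ge\gamma/(2+2(S+A)^2)$. For the last statement, use $h_k=1/\lambda_{\min}(B_k)$. □

The next lemma shows that (3.12) extracts everything that finite energy can say about the lower limit.

**Lemma 3.9.** *Suppose that Assumption 3.1(ii) holds, $\sum h_k=\infty$ and $\sum h_k\mu_k^2<\infty$. Then there is a sequence $u$ with $E(u)<\infty$ and $0.4\le\|u_k\|\le1.3$ for all $k$.*

**Proof.** Put $\tau_k=\sum_{j<k}h_j$. Since $\mu_k^{-1/2}=\sup\{\|u_k\|:E(u)\le1\}$, (3.5) gives

$$|\mu_l^{-1/2}-\mu_k^{-1/2}|\le|\tau_l-\tau_k|^{1/2}. \tag{3.13}$$

The indices $l\ge k$ with $\tau_l<\tau_k+1$ therefore contribute at least $(\mu_k^{-1/2}+1)^{-4}$ to $\sum h_l\mu_l^2$. Hence $\mu_k\to0$.

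Choose $k_0$ such that $\mu_k\le1/(100A)$ for $k\ge k_0$. Given $k_i$, put $m_i=\mu_{k_i}$, and let $k_{i+1}$ be the first index for which

$$\ell_i:=\tau_{k_{i+1}}-\tau_{k_i}\ge1/(100m_i).$$

Then $\ell_i\le1/(50m_i)$. By (3.13), $m_i/2\le\mu_k\le2m_i$ for $k_i\le k\le k_{i+1}$. The block $[k_i,k_{i+1})$ thus contributes at least $m_i/400$ to the series, and so $\sum m_i<\infty$.

Choose sequences $u^i$ with $E(u^i)\le2m_i$ such that $e_i:=u^i_{k_i}$ is a unit vector. Choose their signs successively so that $e_i^Te_{i+1}\ge0$. For $k_i\le k\le k_{i+1}$, set

$$u_k=(1-\theta_k)u_k^i+\theta_ku_k^{i+1},\qquad\theta_k=(\tau_k-\tau_{k_i})/\ell_i,$$

and set $u_k=e_0$ for $k<k_0$.

On the $i$th block, (3.5) gives $\|u_k^i-e_i\|\le0.3$ and $\|u_k^{i+1}-e_{i+1}\|\le0.3$. A convex combination of $e_i$ and $e_{i+1}$ has norm in $[1/\sqrt2,1]$. This proves the bounds on $\|u_k\|$. Moreover,

$$u_{k+1}-u_k=(1-\theta_{k+1})(u^i_{k+1}-u^i_k)+\theta_{k+1}(u^{i+1}_{k+1}-u^{i+1}_k)+\frac{h_k}{\ell_i}(u_k^{i+1}-u_k^i).$$

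By convexity, the energy of the block is at most $2E(u^i)+2E(u^{i+1})+18/\ell_i=O(m_i)$. Hence $E(u)<\infty$. □

Powell's condition (1.3) implies $\sum\lambda_{\min}(W_k)=\infty$. Then $\sum h_k=\infty$, and no sequence of finite energy stays away from zero. By Lemma 3.9, (1.3) implies (3.12).

## 4. Counterexamples and examples

Let $\{B_k\}$ be a prescribed sequence of symmetric positive definite matrices with $\|B_k^{-1}\|\le A$. In Theorems 4.1 and 4.2 and Corollary 4.3, Assumption 3.2 and (3.12) are read with $W_k=H_k$. As in [3], the counterexamples are obtained by building a function along the intended run.

We take $\alpha_k=0$ and use the following observation. Suppose that

$$x_{k+1}=x_k-H_kg_k,\qquad g_k\ne0,\qquad\|H_kg_k\|\le\Delta_{\min},\qquad f_k-f_{k+1}\ge\nu_k/2 \tag{4.1}$$

for all $k$. Then $\{x_k\}$ is a run of Algorithm NCTR: every first trial step has ratio at least one, so the radius never falls below $\Delta_{\min}$. The last inequality in (4.1) holds automatically if $\nabla f$ is Lipschitz with constant $1/A$.

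**Theorem 4.1.** *Suppose that Assumption 3.2 fails. For any parameters of Algorithm NCTR, there are a bounded function on $\mathbb R^n$ with Lipschitz gradient and a run with the matrices $B_k$ such that $\limsup\|g_k\|>0$.*

**Proof.** If $\sum h_k<\infty$, take $x_0=0$ and $f(x)=\rho\sin(e^Tx)$, where $e$ is a unit vector. For small $\rho>0$, (4.1) holds and the total step length is at most one. Hence $\|g_k\|\ge\rho\cos1$ for all $k$. From now on, let $\sum h_k=\infty$.

*Choice of intervals.* For every $m$, there are arbitrarily late intervals $J$ and unit vectors $v$ with

$$m\le h(J)\le m+A,\qquad\sum_{k\in J}v^TH_kv\le m^{-5}.$$

Otherwise Assumption 3.2 would hold with $\gamma=m^{-5}$ and a sufficiently large $S$. Choose such intervals, one for each $m$, disjoint and in increasing order.

Since $\operatorname{tr}H_k\ge h_k$, there is a coordinate vector $e$ such that $a(J):=\sum_{k\in J}a_k\ge m/n$ for infinitely many $m$, where $a_k=e^TH_ke$. For large $m$ of this kind, split $J$ into two consecutive parts, each of $a$-weight at least $m/(3n)$. Call the second part $J_m=[i_m,j_m)$ and the vector $v_m$. Put

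$$\sigma_m=\frac5{a(J_m)},\qquad\varepsilon_m=\Big(h(J_m)\sum_{k\in J_m}v_m^TH_kv_m\Big)^{1/2},\qquad\kappa=\frac1{4A}.$$

Then $5/(m+A)\le\sigma_m\le15n/m$ and $\varepsilon_m=O(m^{-2})$. The discarded first part lies in the gap before $J_m$. After passing to a subsequence and relabeling, we may therefore assume that $\sigma_m$ decreases, that $\sum\sigma_m$ is as small as we wish, that $v_m\ne\pm e$, and that

$$\varepsilon_m\le\sigma_m/20,\qquad\sigma_m\exp\big(-\kappa\,a([j_m,i_{m+1}))\big)\le\sigma_{m+1}. \tag{4.2}$$

*The function.* Let $\chi:\mathbb R\to[0,1]$ be smooth, vanish outside $[1,4]$, and equal one on $[2,3]$. Write $t=e^Tx$ and $t_k=e^Tx_k$, and take $x_0=0$. We construct

$$f(x)=-\int_0^tp(\xi)\,d\xi+\rho\sum_m\chi(t-t_{i_m})\sin\big(v_m^T(x-x_{i_m})\big), \tag{4.3}$$

where $0\le p\le\sigma_1$, $p$ is Lipschitz with constant $1/(2A)$, and the terms of the sum have disjoint supports. Take $\rho$ and $\sigma_1$ in $(0,1]$ so small that $\rho|\chi'|\le1$, that $\nabla f$ is Lipschitz with constant $1/A$, and that

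$$\|\nabla f\|\le\min\{1,\,1/(2A),\,\Delta_{\min}/A\}.$$

We define $p$ and the iterates $x_{k+1}=x_k-H_kg_k$ together, for increasing $t$.

*Between the intervals.* Put $j_0=0$ and $\sigma_0=0$. For $j_m\le k\le i_{m+1}$, set

$$p_k=\max\big\{\sigma_m\exp(-\kappa a([j_m,k))),\ \sigma_{m+1}\exp(-\kappa a([k,i_{m+1})))\big\}.$$

Let $t_{k+1}=t_k+a_kp_k$ for $j_m\le k<i_{m+1}$, put $p(t_k)=p_k$, and interpolate linearly. On this part of the run, $g_k=-p_ke\neq0$.

We have $p_{j_m}=\sigma_m$ for $m\ge1$, and $p_{i_{m+1}}=\sigma_{m+1}$ by (4.2). Since $|p_{k+1}-p_k|\le2\kappa a_kp_k$, the slopes of $p$ are at most $1/(2A)$ in absolute value. The integral of $p$ over this part is at most $2\sum a_kp_k^2=O(\sigma_m^2+\sigma_{m+1}^2)$. For $t<0$, put $p(t)=\max\{0,p_0+t/(2A)\}$.

*Inside $J_m$.* Continue $p$ with the constant value $\sigma_m$. Put $y_k=v_m^T(x_k-x_{i_m})$. With $\chi$ and $\chi'$ evaluated at $t_k-t_{i_m}$,

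$$g_k=-(\sigma_m-\rho\chi'\sin y_k)\,e+\rho\chi\cos y_k\,v_m.$$

The Cauchy–Schwarz inequality gives $|y_k|\le\varepsilon_m$ and $\sum_{k\in J_m}|e^TH_kv_m|\le\varepsilon_m$. In particular, $g_k\ne0$.

It follows that $t_{k+1}-t_k$ is a number in $[0.95,1.05]\,a_k\sigma_m$ plus an error. The errors vanish off the support of $\chi$, and their absolute values sum to at most $1/20$. Hence $t_k\ge t_{i_m}$ throughout $J_m$, and

$$4.7\le t_{j_m}-t_{i_m}\le5.3.$$

Once $t_k-t_{i_m}>4$, the sequence $t_k$ increases. So all these iterates lie in the slab $t_{i_m}\le t\le t_{j_m}$, and the later definition of $f$ does not affect them. The integral of $p$ over the slab is at most $5.3\sigma_m$.

Steps have length at most $1/2$, so some $k\in J_m$ has $t_k-t_{i_m}\in[2,3]$. At that index, $\|g_k\|\ge\rho\cos\varepsilon_m-\sigma_m$. Thus $f$ is bounded, (4.1) holds, and $\limsup\|g_k\|\ge\rho$. □

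For the second converse we add one variable and put

$$\widetilde B_k=\operatorname{diag}\big(B_k,\ \lambda_{\min}(B_k)\big),\qquad\widetilde H_k=\widetilde B_k^{-1}=\operatorname{diag}(H_k,h_k).$$

This changes neither $h_k$ nor $\mu_k$. Indeed, the energy splits into two parts. Since $H_k\preceq h_kI$, the part belonging to a scalar sequence $\{t_k\}$ is at least $E(\{t_kv\})$ for any unit vector $v$.

We use Whitney's extension theorem in the following form [17, Chapter VI, Theorem 4]. Let $\Phi:X\to\mathbb R$ and $G:X\to\mathbb R^d$ be bounded on $X\subset\mathbb R^d$. Suppose that, for some $K$ and all $x,x'\in X$,

$$\|G(x')-G(x)\|\le K\|x'-x\|,\qquad|\Phi(x')-\Phi(x)-G(x)^T(x'-x)|\le K\|x'-x\|^2. \tag{4.4}$$

Then there is a bounded $f$ on $\mathbb R^d$ with Lipschitz gradient such that $f=\Phi$ and $\nabla f=G$ on $X$. The set $X$ need not be closed, because the data extend to its closure by continuity.

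**Theorem 4.2.** *Suppose that (3.12) fails. For any parameters of Algorithm NCTR, there are a bounded function on $\mathbb R^{n+1}$ with Lipschitz gradient and a run with the matrices $\widetilde B_k$ such that $\liminf\|g_k\|>0$.*

**Proof.** If $\sum h_k<\infty$, use the first example in the proof of Theorem 4.1. Otherwise, take $u$ from Lemma 3.9.

*Data.* Partition the indices into consecutive blocks $J_j=[k_j,k_{j+1})$, $j\ge0$, with $A\le h(J_j)\le2A$. Put $v_j=u_{k_j}$ and

$$\varepsilon_j^2=\|v_{j+1}-v_j\|^2+A^{-1}\sum_{k\in J_j}v_j^TH_kv_j>0.$$

By (3.5) and the estimate used in (3.6), $\varepsilon_j^2=O(E_{J_j}(u))$. So $\sum\varepsilon_j^2<\infty$.

For a constant $\eta\in(0,1/4]$ fixed below, let

$$p_j=\eta^{-1}\sum_i(1+\eta)^{-|i-j|}\varepsilon_i.$$

Then $\sum p_j^2<\infty$ by Young's inequality. Also $\varepsilon_j\le\eta p_j$, and consecutive $p_j$ differ by a factor of at most $1+\eta$. After multiplying $u$ by a small constant, we may assume $3Ap_j\le\Delta_{\min}$ for all $j$. The vectors $G_j=(v_j,-p_j)$ satisfy

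$$\|G_{j+1}-G_j\|\le2\eta p_j,\qquad\sum_{k\in J_j}G_j^T\widetilde H_kG_j\le3Ap_j^2. \tag{4.5}$$

*The run.* Let $t$ denote the last coordinate. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Start with $x_0=0$ and $\Lambda_0(x)=G_0^Tx$.

Suppose that we have the point $\bar x_j=x_{k_j}$, with last coordinate $\bar t_j$, and an affine function $\Lambda_j$ with gradient $G_j$. Let $\Lambda_{j+1}$ be the affine function with gradient $G_{j+1}$ that agrees with $\Lambda_j$ at $\bar x_j$. Define

$$\Phi_j=\Lambda_j+\psi\Big(\frac{2(t-\bar t_j)}{Ap_j}\Big)(\Lambda_{j+1}-\Lambda_j).$$

On the ball $\|x-\bar x_j\|\le8Ap_j$, differentiation and (4.5) give $\|\nabla\Phi_j-G_j\|\le C\eta p_j$ and $\|\nabla^2\Phi_j\|\le C\eta/A$, where $C$ depends only on $\psi$. Fix $\eta$ so that on this ball

$$\|\nabla\Phi_j-G_j\|\le p_j/4,\qquad\|\nabla^2\Phi_j\|\le1/(4A). \tag{4.6}$$

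For $k\in J_j$, put $g_k=\nabla\Phi_j(x_k)$ and $x_{k+1}=x_k-\widetilde H_kg_k$. By induction, using (4.5), (4.6) and the Cauchy–Schwarz inequality, these steps have total length at most

$$\sqrt{2A\cdot3A}\,p_j+Ap_j/2\le3Ap_j.$$

So they stay in the ball. Each of them increases $t$ by at least $\frac34h_kp_j$. Hence $\bar t_{j+1}-\bar t_j\ge\frac34Ap_j$, and $\Phi_j=\Lambda_{j+1}$ near $t=\bar t_{j+1}$. The functions $\Phi_j$, restricted to the slabs $\bar t_j\le t\le\bar t_{j+1}$, therefore fit together into one smooth function $\Phi$.

Write $\nu_k=g_k^T\widetilde H_kg_k$. From (4.5), (4.6) and $\|\widetilde H_kg_k\|^2\le A\nu_k$, we get

$$\tfrac78\nu_k\le\Phi(x_k)-\Phi(x_{k+1})\le\tfrac98\nu_k,\qquad\sum_{k\in J_j}\nu_k\le7Ap_j^2.$$

Thus $\Phi(x_k)$ and $g_k$ are bounded, and (4.1) holds for $\widetilde H_k$. Also $\|g_k\|\ge\|v_j\|-p_j/4$ for $k\in J_j$, so $\liminf\|g_k\|>0$.

*Extension.* It remains to verify (4.4) on the set of iterates, with $G=\nabla\Phi$. Let $x$ and $x'$ be iterates from blocks $i\le j$.

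If $j\le i+1$, the segment $[x,x']$ lies in the balls around both $\bar x_i$ and $\bar x_j$ on which (4.6) holds.

If $j\ge i+2$, join $x$ to $x'$ by the polygon through $\bar x_{i+1},\dots,\bar x_j$. Each of its edges lies in one slab and in the corresponding ball. Its length is at most

$$3A\sum_{m=i}^jp_m\le10.5\,A\sum_{i<m<j}p_m\le14\,(\bar t_j-\bar t_{i+1})\le14\|x'-x\|.$$

In both cases, integrating the Hessian bound in (4.6) along the path gives (4.4). Whitney's theorem provides $f$. □

**Corollary 4.3.** *Suppose that $c_0=c_2$, or that $B_{k+1}\preceq CB_k$ for some $C$ and all $k$.*

*(a) Assumption 3.2 holds if and only if $g_k\to0$ in every infinite run with the matrices $B_k$ that satisfies Assumption 3.1.*

*(b) Condition (3.12) holds if and only if $\liminf\|g_k\|=0$ in every infinite run with the matrices $\widetilde B_k$ that satisfies Assumption 3.1.*

**Proof.** If $B_{k+1}\preceq CB_k$, the matrices (3.3) satisfy $(1+C)^{-1}H_k\preceq W_k\preceq H_k$, and the same is true after the variable is added. So in both cases the two conditions are unaffected by the choice between $H_k$ and (3.3). Now apply Theorems 3.6, 3.8, 4.1 and 4.2. □

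These converses concern the class of runs in Assumption 3.1, whose iterates may be unbounded. We do not claim necessity within the smaller class of bounded runs, or part (b) without the added variable. For $c_0<c_2$ and general $B_k$, a gap remains between the necessary conditions, which use $H_k$, and the sufficient ones, which use (3.3).

We close with three examples.

**Example 1 (arbitrary growth).** Let $n\ge2$. Let $B_k$ be diagonal, with entry $1$ in position $i(k)$ and entries $b_k\ge1$ elsewhere. Let $i(k)$ cycle through $1,\dots,n$, keeping each value for two iterations. Then $h_k=1$, and Assumption 3.2 holds with $S=2n$ and $\gamma=1/2$ in both cases of (3.3).

Under Assumption 3.1 we obtain $g_k\to0$, and only $O(\varepsilon^{-2})$ indices have $\|g_k\|\ge\varepsilon$, however fast $b_k$ grows. Condition (1.3) already fails for $b_k=(k+1)^2$.

**Example 2 (a slowly rotating stiff direction).** Let $n=2$ and $c_0=c_2$. Put $d_k=(\cos\theta_k,\sin\theta_k)^T$, where $\theta_{k+1}-\theta_k=(k+1)^{-\beta}$ and $0<\beta\le1$. Let

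$$B_k=d_kd_k^T+2^k(I-d_kd_k^T).$$

For every such $\beta$, we have $\lambda_{\min}(\sum_{k\le N}H_k)\to\infty$, while both (1.3) and Assumption 3.2 fail. Condition (3.12) holds exactly when $\beta\le1/2$.

Indeed, for $\beta>1/2$, the unit vectors $(-\sin\theta_k,\cos\theta_k)^T$ have finite energy, so the series converges by Lemma 3.7. For any sequence $u$ of finite energy, the left side of

$$(d_k^Tu_k)^2+(d_{k+1}^Tu_k)^2\ge\big(1-\cos(\theta_{k+1}-\theta_k)\big)\|u_k\|^2$$

is summable. For $\beta\le1/2$ this forces $\liminf\|u_k\|=0$, so the series diverges by Lemma 3.9.

By Theorem 4.2 with $\beta=1$, divergence of $\sum B_k^{-1}$ in every direction does not ensure $\liminf\|g_k\|=0$ in three variables.

**Example 3 (the bound on the inverses cannot be deleted).** Let $f(x)=x^2/2$, $M\ge1$, $c_0=c_2$ and $\alpha_k=0$. Let $b_j$ decrease strictly to a positive limit, with $b_0\le\Delta_{\min}$. Put $x_0=b_0$ and

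$$B_{2j}=b_j/b_{j+1},\qquad B_{2j+1}=(b_j-b_{j+1})/b_j.$$

The full steps give $x_{2j}=(-1)^jb_j$ and $x_{2j+1}=(-1)^j(b_j-b_{j+1})$. Each has length at most $\Delta_{\min}$ and ratio at least one; at odd indices this uses $F_{2j+1}\ge f_{2j}$. So they form a run of the algorithm. The matrices $B_k$ are bounded and Assumption 3.2 holds, but $B_k^{-1}$ is unbounded and $g_k\not\to0$.

## References

[1] B.D.O. Anderson, Exponential stability of linear equations arising in adaptive identification, IEEE Trans. Automat. Control 22 (1977) 83–88.

[2] B. Azmi, M. Bernreuther, On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems, arXiv:2303.01878, 2023.

[3] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

[4] W.C. Davidon, Conic approximations and collinear scalings for optimizers, SIAM J. Numer. Anal. 17 (1980) 268–281.

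[5] N.Y. Deng, Y. Xiao, F.J. Zhou, Nonmonotonic trust region algorithm, J. Optim. Theory Appl. 76 (1993) 259–285.

[6] B. Devyver, M. Fraas, Y. Pinchover, Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon, J. Funct. Anal. 266 (2014) 4422–4489.

[7] S. Di, W. Sun, A trust region method for conic model to solve unconstrained optimization, Optim. Methods Softw. 6 (1996) 237–263.

[8] Y. Diouane, M.L. Habiboullah, D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, Les Cahiers du GERAD G-2024-43, 2024.

[9] G.N. Grapiglia, J. Yuan, Y. Yuan, On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization, Math. Program. 152 (2015) 491–520.

[10] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

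[11] A.P. Morgan, K.S. Narendra, On the uniform asymptotic stability of certain linear nonautonomous differential equations, SIAM J. Control Optim. 15 (1977) 5–24.

[12] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[13] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, Math. Program. 29 (1984) 297–303.

[14] Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property, arXiv:2504.11385, 2025.

[15] S.-J. Qu, K.-C. Zhang, J. Zhang, A nonmonotone trust-region method of conic model for unconstrained optimization, J. Comput. Appl. Math. 220 (2008) 119–128.

[16] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

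[17] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.
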